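# Optimal Closing Speeds for Continuous Evading Maneuvers of a Satellite Whose Thrust Dominates Gravity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the potential-energy Robust Control Barrier Function (RCBF) of Breeden and Panagou can be improved. We consider a satellite with Euclidean norm-bounded thrust and matched disturbances that must avoid a ball centered on an attracting point mass. The measure of performance is the largest closing speed that is safe at a given range for every approach direction and lateral velocity. Let $\gamma<1$ be the ratio of gravity at the ball to net thrust. In three dimensions, if $\gamma\le 1/3$, no maneuver depending continuously on the initial state improves on the energy RCBF at any range. This covers all locally Lipschitz feedback laws. The conclusion fails for $\gamma$ near one, and it fails in the plane. As $\gamma\to0$, a library of two continuous maneuvers begins to help at a range of $\exp((2+o(1))/\gamma)$ ball radii, and its limiting gain has a closed form. For every $\gamma<1$, three maneuvers give the same supremal speed as unrestricted control, which exceeds that of the energy RCBF by a factor growing as the square root of the range.

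## 1 Introduction

This paper establishes limits on the safe sets that Control Barrier Functions (CBFs) can certify for a thrust-limited satellite near an attracting body. The work in [2] constructs Robust CBFs (RCBFs) for this problem. One of them, which we call the *energy barrier*, admits a state if full radial thrust would stop a head-on approach with the same range and closing speed. A predictive construction, following [11], instead admits a state if a chosen *evading maneuver* keeps it safe. The choice of this maneuver strongly affects conservatism in the simulations of [2]. We therefore ask: 1) whether any other maneuver or RCBF guarantees a higher closing speed than the energy barrier, and 2) how much is gained by allowing several maneuvers.

Several studies suggest that there is room for improvement. Swerving permits closer approaches than braking for road vehicles [4]. Recent methods enlarge certified sets by combining several backup controllers [9] or by adding memory [12]. Those works supply constructions, whereas we seek bounds that hold for every choice of maneuver.

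Other studies show that topology restricts continuous control. Obstacle avoidance motivates the hybrid controllers in [10]. The closest results for CBFs are [8,5], which give Brockett-type necessary conditions for compact safe sets of nonzero Euler characteristic. In motion planning, Farber [6] showed that an even-dimensional sphere requires three continuous rules while an odd-dimensional sphere requires two (see also [3]). The idea of counting continuous rules, and the underlying parity phenomenon, are taken from that work. These results do not determine speed limits under input constraints. To our knowledge, the optimality of the energy barrier has not been addressed.

The main difficulty is gravity. A satellite that leaves its initial line of approach feels less attraction along that line, so it may profit from moving sideways and then returning. Both this profit and the braking thrust sacrificed for it are quadratic in the size of a small excursion. We show that in three dimensions, every continuous maneuver has a trajectory that returns to the line at two prescribed times. For $\gamma\le1/3$, these two returns make the excursion unprofitable. One return is not always enough.

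With $\gamma<1$ denoting the ratio of gravity at the obstacle to net thrust, the paper makes three contributions:

1. a proof that the energy barrier gives the optimal closing speed for one continuous maneuver in three dimensions if $\gamma\le1/3$, and a counterexample for $\gamma$ near one (Section 3);
2. the exact asymptotic gain from two maneuvers, or from one maneuver in the plane, as $\gamma\to0$ (Section 4.1); and
3. a proof that three maneuvers match unrestricted control, with a gain that is unbounded in the range (Section 4.2).

## 2 Preliminaries

### 2.1 Notation

Let $\|\cdot\|$ be the Euclidean norm and $\lambda_+=\max\{\lambda,0\}$. For a unit vector $e\in\mathbb R^3$, let $P_e$ be the orthogonal projection onto $e^\perp$. Fix orthonormal vectors $c_1,c_2$. Define
$$\mathcal E\triangleq\{(e,\xi)\in\mathbb R^3\times\mathbb R^3\mid \|e\|=1,\ \xi\perp e\}.$$
Dots denote derivatives in time $t$. Primes denote derivatives in a time-to-go variable $s$.

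### 2.2 Model and Problem

Consider the satellite model of [2, Sec. 5] with a fixed central body and no unmatched disturbance,
$$\dot r=v,\qquad \dot v=-\frac{\mu r}{\|r\|^3}+u+w, \tag{1}$$
where $x=(r,v)\in\mathbb R^6$, $\|u\|\le u_{\max}$, and $\|w\|\le w_{\max}<u_{\max}$. The safe set is $\mathcal S=\{h\le0\}$ with $h=\rho-\|r\|$. Let
$$a\triangleq u_{\max}-w_{\max},\qquad \gamma\triangleq\frac{\mu}{a\rho^2}.$$
We assume throughout that $0\le\gamma<1$, as the energy barrier requires. Choose units in which $a=\rho=1$, and define the *net system*
$$\ddot r=-\frac{\gamma r}{\|r\|^3}+u,\qquad \|u\|\le1, \tag{2}$$
with measurable inputs. A trajectory is *safe* if $\|r(t)\|\ge1$ for all $t\ge0$.

**Definition 1.** A *safe maneuver* on a set $\mathcal A\subset\mathbb R^6$ assigns to each $x\in\mathcal A$ a safe trajectory $r_x$ of (2) starting at $x$, such that $(x,t)\mapsto r_x(t)$ is continuous on $\mathcal A\times[0,\infty)$.

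The states with range $R>1$ and closing speed $V\ge0$ form the set
$$\mathcal X(R,V)\triangleq\{(Re,\,-Ve+\xi)\mid(e,\xi)\in\mathcal E\},$$
which we identify with $\mathcal E$. Let $V_k(R)$ be the supremum of the speeds $V$ for which $\mathcal X(R,V)$ is a union of $k$ sets, each carrying a safe maneuver. No regularity is imposed on these sets. Let $V_\infty(R)$ be the supremum of the speeds for which every state of $\mathcal X(R,V)$ has some safe trajectory.

The energy barrier [2, Thm. 10 and Sec. 5.2] has the restricted safe set
$$\mathcal S_E=\{x\in\mathcal S\mid \dot h\le V_E(\|r\|)\},\qquad V_E(R)\triangleq\sqrt{2(R-1)(1-\gamma/R)}. \tag{3}$$
Full radial thrust keeps this set invariant under every disturbance. Indeed, the range $\zeta=\|r\|$ then satisfies $\ddot\zeta\ge1-\gamma/\zeta^2$, so $\dot\zeta^2-V_E(\zeta)^2$ cannot increase while $\dot\zeta<0$. Hence
$$V_E\le V_1\le V_2\le V_3\le V_\infty,$$
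and our problem is to decide which of these inequalities are strict.

### 2.3 Mathematical Background

We first verify that Definition 1 includes the controllers and certificates of interest. Feedback laws $u(t,x)$ are assumed locally Lipschitz in $x$ and piecewise continuous in $t$. For (1), the RCBF condition in [2, Def. 3] requires a $\mathcal C^1$ function $H(t,x)$ and a locally Lipschitz class-$\mathcal K$ function $\alpha$ such that
$$\partial_tH+\nabla_rH\cdot v-\gamma\,\nabla_vH\cdot\frac{r}{\|r\|^3}-\|\nabla_vH\|\le\alpha(-H). \tag{4}$$

**Lemma 2.** *Each of the following sets carries a safe maneuver:*

*(a) the initial states that a feedback law for (1) keeps safe under all allowable disturbances;*

*(b) the initial states whose undisturbed trajectories are safe under an evading feedback $u^\ast$ with $\|u^\ast\|\le a$, as in [2, Sec. 3.3];*

*(c) the set $\{x\mid H(0,x)<0,\ h(x)<0\}$, if (4) holds on $\{H\le0,\ h\le0\}$ and $\dot h<0$ wherever $H<0$ and $h=0$.*

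The last condition in (c) is vacuous if $\{H\le0\}\subseteq\mathcal S$.

**PROOF.** Case (b) is continuous dependence on initial conditions.

For (a), the disturbance $w=-(w_{\max}/u_{\max})u$ produces a net feedback of norm at most $a$, so (b) applies. Requiring disturbances to be continuous in time makes no difference, because a violation of safety persists under small $L^1$ changes in $w$.

For (c), we use the partition-of-unity argument of [1]. Every point of $\Omega=\{(t,x)\mid H<0,\ h<0\}$ has a neighborhood on which some constant input of (2) gives $\dot H<2\alpha(-H)$. Averaging these inputs gives a smooth admissible feedback on $\Omega$ with the same property. On bounded time intervals, its trajectories are bounded, and $H$ stays away from zero since $\alpha$ is locally Lipschitz. A first contact with $h=0$ would have $\dot h\ge0$ and $H<0$, which is excluded. Thus, trajectories remain in $\Omega$ for all time. ∎

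Next, we describe trajectories through their range $\zeta$ and angular momentum $\ell=\|r\times v\|$. If $p$ is the radial component of the input in (2), then
$$\ddot\zeta=p+\frac{\ell^2}{\zeta^3}-\frac{\gamma}{\zeta^2},\qquad |\dot\ell|\le\zeta\sqrt{1-p^2}. \tag{5}$$
The following converse is used in our constructions.

**Lemma 3.** *Let $L(t)\in e^\perp$ be locally Lipschitz with $L(0)=R\xi$. Suppose $\zeta>0$ solves the equation in (5) with $\ell=\|L\|$, $\zeta(0)=R$, and $\dot\zeta(0)=-V$, where $p^2+\|\dot L\|^2/\zeta^2\le1$. Then (2) has a trajectory from $(Re,-Ve+\xi)$ with range $\zeta$. It depends continuously on $(e,\zeta,L)$ under locally uniform convergence.*

**PROOF.** Let the rotation $O(t)$ start at the identity and solve $\dot O=O(Le^{\mathrm T}-eL^{\mathrm T})/\zeta^2$. Set $r=\zeta Oe$. Then
$$\dot r=O\Big(\dot\zeta e+\frac L\zeta\Big),\qquad \ddot r=O\Big(\Big(\ddot\zeta-\frac{\|L\|^2}{\zeta^3}\Big)e+\frac{\dot L}\zeta\Big).$$
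The required input is $O(pe+\dot L/\zeta)$, which has norm at most one. ∎

Finally, call a continuous map $Y:\mathcal A\to\mathbb R^3$, with $\mathcal A\subseteq\mathcal E$, a *lateral field* if $Y(e,\xi)\perp e$. Call it *outward* if, for some $M>0$, it satisfies $Y\cdot\xi>0$ whenever $\|\xi\|\ge M$.

We use the following standard fact [7, Ch. 5]. Consider an oriented rank-$n$ vector bundle over a compact oriented $n$-manifold with boundary. The signed number of zeros of a section is invariant under homotopies that have no zeros on the boundary.

**Lemma 4.** *The set $\mathcal E$ is not a union $\mathcal A_1\cup\mathcal A_2$ in which each $\mathcal A_i$ carries a nowhere-zero lateral field $Y_i$ and $Y_1$ is outward.*

**PROOF.** Suppose otherwise. We may assume that the sets are disjoint and that $\|Y_i\|=1$. For $x\in\mathcal A_i$, choose $\delta_x\in(0,1/4)$ such that $Y_i$ stays within $1/4$ of $Y_i(x)$ on the points of $\mathcal A_i$ within $2\delta_x$ of $x$. Let $B_x\subset\mathcal E$ be the open ball of radius $\delta_x$ about $x$. If $x\in\mathcal A_1$ has lateral speed at least $M$, shrink $\delta_x$ so that $Y_1(x)\cdot\xi>0$ for all $(e,\xi)\in B_x$.

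Take a locally finite partition of unity $\{\chi_x\}$ subordinate to $\{B_x\}$, and set
$$Z_i(e,\xi)=\sum_{x\in\mathcal A_i}\chi_x(e,\xi)\,P_eY_i(x).$$
Suppose this sum has a positive weight at $(e,\xi)$. Among the contributing centers, let $x^\ast$ have the largest radius. All contributing centers are within $2\delta_{x^\ast}$ of $x^\ast$, and $\|P_eY_i(x)-Y_i(x)\|<1/4$ for each of them. Every contributing vector is therefore within $1/2$ of $Y_i(x^\ast)$, so $Z_i\ne0$.

It follows that the section
$$\big(Z_1+(\|\xi\|-M-1)_+\,\xi,\ Z_2\big)$$
of the bundle with fiber $e^\perp\oplus e^\perp$ has no zero with $\|\xi\|\le M+1$. For $\|\xi\|>M+1$, its first component has positive inner product with $\xi$. Thus, it has no zeros at all, and its linear homotopy to $(\xi,P_ec_1)$ has none on $\|\xi\|=M+2$.

However, $(\xi,P_ec_1)$ vanishes exactly at $(\pm c_1,0)$. In oriented local coordinates $(\theta,\xi)\in\mathbb R^2\times\mathbb R^2$, its derivatives there are $(\theta,\xi)\mapsto(\xi,\mp\theta)$. Both have determinant $+1$, so the signed number of zeros is two. This is a contradiction. ∎

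## 3 Closing Speeds under One Maneuver

For a trajectory starting at $(e,\xi)\in\mathcal X(R,V)$, write
$$r=ze+y,\qquad u=u_ze+u_y,\qquad y,u_y\perp e.$$
Along a safe trajectory $\|\ddot y\|\le2$, so
$$y(t)\cdot\xi>0\quad\text{whenever }0<t<\|\xi\|. \tag{6}$$
Hence, given a safe maneuver, evaluating $y$ at a positive, bounded time that depends continuously on the initial state gives an outward lateral field. This already yields a bound that ignores gravity.

**Lemma 5.** *For all $R>1$, it holds that $V_2(R)\le\sqrt{2(R-1)}$.*

**PROOF.** Suppose $V^2>2(R-z_1)$ for some $z_1\in(0,1)$. While $z>0$ we have $\ddot z\le1$, and so $\dot z^2\ge V^2-2(R-z)$ during the descent. Every safe trajectory therefore first reaches $z=z_1$ transversally, at a uniformly bounded time that depends continuously on the trajectory. Safety requires $y\neq0$ at that time. Two safe maneuvers covering $\mathcal X(R,V)$ would contradict Lemma 4. ∎

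The remainder of this section concerns the gap between this bound and (3).

### 3.1 Cost of Lateral Excursions

In this subsection, suppose $\gamma\le1/3$ and $V>V_E=V_E(R)$. We compare trajectories to the radial braking trajectory that stops exactly at the obstacle. In time-to-go $s$, this trajectory solves
$$\bar z''=1-\gamma/\bar z^2,\qquad \bar z(0)=1,\quad \bar z'(0)=0.$$
Let $\sigma=\bar z'=V_E(\bar z)$, and define $T$ by $\bar z(T)=R$. Then
$$(1-\gamma)s\le\sigma\le s,\qquad \sigma''=\frac{2\gamma\sigma}{\bar z^3},\qquad 2(R-1)\le T^2\le3(R-1). \tag{7}$$
Moreover,
$$d\triangleq T-V_E=\int_0^T\frac{\gamma\,ds}{\bar z^2}\le\int_1^\infty\frac{\gamma\,dz}{z^2\sqrt{2(1-\gamma)(z-1)}}=\frac{\pi\gamma}{2\sqrt{2(1-\gamma)}}<\frac12. \tag{8}$$

The crossing time used in Lemma 5 may now fail to exist or to be continuous. We replace it by
$$\tau\triangleq\max\Big\{t\in[0,T]\ \Big|\ \min_{[0,t]}z\ge\frac{t}{2T}\Big\}.$$

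**Lemma 6.** *For a safe maneuver on a subset of $\mathcal X(R,V)$, the time $\tau$ is positive and continuous in the initial state. If $y(\tau)=0$, then $\tau=T$ and*
$$z\big|_{t=T-s}\ge1-ds+s^2/2,\qquad 0\le s\le T. \tag{9}$$

**PROOF.** The function $\min_{[0,t]}z-t/(2T)$ starts at $R$ and decreases at a rate of at least $1/(2T)$. Thus, $\tau>0$, and a uniform change of $\delta$ in $z$ changes $\tau$ by at most $2T\delta$.

On $[0,\tau]$ we have $z>0$, so $\ddot z\le1$ and $\dot z\le t-V\le t-T+d$. Consequently, $z$ rises by at most $d^2/2<1/8$ on any subinterval. If $\tau<T$, then $\min_{[0,\tau]}z<1/2$, so $0<z(\tau)<1$ and safety gives $y(\tau)\neq0$. Hence, $y(\tau)=0$ implies $\tau=T$ and $z(T)\ge1$. Integrating the bound on $\dot z$ backward gives (9). ∎

For a trajectory with $y(\tau)=0$, we now regard $z,y,u$ as functions of $s=T-t$. In this variable, $y(0)=y(T)=0$. Define
$$q(s)\triangleq1+\frac{s^2}2,\qquad \kappa\triangleq1-\frac{\pi\gamma}{4\sqrt{1-\gamma}},\qquad \nu\triangleq\frac1{\kappa^2}\Big(\sqrt{\frac{3\gamma}{1-\gamma}}+\gamma\Big).$$
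Since $s\le q/\sqrt2$, (8) and (9) give $z\ge\kappa q$. We measure the excursion by
$$I^2\triangleq\int_0^T\frac{s\|y\|^2}{q^4}ds,\qquad J^2\triangleq\int_0^Ts\|y''\|^2ds,\qquad C^2\triangleq\int_0^Ts\|u_y\|^2ds.$$
Also let $D(\lambda)\triangleq1-(1+\lambda^2)^{-3/2}$, so that $D(\|y\|/z)$ is the fraction of axial gravity removed by the displacement $y$.

**Lemma 7.** *A safe trajectory with $y(\tau)=0$ satisfies*
$$V_E(V-V_E)\le\gamma\int_0^T\frac{s}{z^2}D\Big(\frac{\|y\|}{z}\Big)ds-\frac{1-\gamma}2C^2, \tag{10}$$
$$J\le C+\gamma\kappa^{-2}I. \tag{11}$$
*In particular, $J<\nu I$.*

**PROOF.** Let $\Delta=z-\bar z$. Then $\Delta(0)\ge0$, $\Delta(T)=0$, and $\Delta'(T)=V-V_E$. Convexity of $z^{-2}$ and the bound $u_z\le1-\|u_y\|^2/2$ give
$$\Delta''-\frac{2\gamma}{\bar z^3}\Delta\le\frac{\gamma}{z^2}D\Big(\frac{\|y\|}z\Big)-\frac{\|u_y\|^2}2.$$
Multiply by $\sigma$ and integrate. By (7), the left side becomes
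$$[\sigma\Delta'-\sigma'\Delta]_0^T=V_E(V-V_E)+(1-\gamma)\Delta(0).$$
The bounds on $\sigma$ in (7) then give (10).

Next, $y''=u_y-\gamma y/\|r\|^3$ and $\|r\|^3\ge\|r\|^2\ge\kappa^2q^2$. Minkowski's inequality gives (11).

Finally, $D(\lambda)\le3\lambda^2/2$ and the left side of (10) is positive. Thus, $(1-\gamma)C^2<3\gamma\kappa^{-4}I^2$. Substituting into (11) gives $J<\nu I$. ∎

That is, a trajectory that beats the energy barrier and ends on its line of approach must obtain a large displacement from little lateral acceleration. The next lemma limits this in terms of the zeros of $y$.

**Lemma 8.** *Suppose $y'$ is Lipschitz and $y(0)=y(T)=0$. Then*
$$\|y(s)\|^2\le s^2\ln(T/s)\,J^2,\qquad I^2\le\tfrac16\ln(3R)\,J^2. \tag{12}$$
*If, in addition, either $T\le\sqrt2$, or $T>\sqrt2$ and $y(\sqrt2)=0$, then*
$$I^2\le\Big(\frac\pi8-\frac13\Big)J^2\le\frac{J^2}{16}. \tag{13}$$

**PROOF.** If $y(0)=y(S)=0$ with $0<S\le T$, then
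$$y(s)=\int_0^T\big[(s-\lambda)_+-s(1-\lambda/S)_+\big]\,y''(\lambda)\,d\lambda.$$
Let $m=\min\{s/S,S/s\}$. The integral of the squared kernel against $d\lambda/\lambda$ equals
$$s^2\Big[\frac{(1-m)^2}2+\int_m^1\frac{(1-\lambda)^2}{\lambda}d\lambda\Big]=s^2\psi(m),\qquad \psi(m)\triangleq m-1-\ln m.$$
By the Cauchy–Schwarz inequality, $\|y(s)\|^2\le s^2\psi(m)J^2$. Taking $S=T$ proves the first part of (12).

The function $3s^3/q^4$ is a probability density on $(0,\infty)$ under which $s^{-2}$ has mean one. Since $\ln(T/s)\le\frac12\ln(1+T^2/s^2)$, Jensen's inequality gives $I^2\le\frac16\ln(1+T^2)J^2$. The second part of (12) follows from (7).

For (13), take $S=\min\{T,\sqrt2\}$. On $(0,1]$, the function $\psi$ is decreasing and $\psi(m)\le(1-m)^2/(2m)$. In both cases, therefore,
$$\|y(s)\|^2\le\frac{s(s-\sqrt2)^2}{2\sqrt2}J^2,\qquad 0\le s\le T.$$
Substituting $s=\sqrt2\lambda$ gives
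$$I^2\le2J^2\int_0^\infty\frac{\lambda^2(\lambda-1)^2}{(1+\lambda^2)^4}d\lambda=2\Big(\frac\pi{32}-\frac2{12}+\frac\pi{32}\Big)J^2.\qquad∎$$

### 3.2 Dominant Control Authority

Unlike (12), the constant in (13) does not grow with the range. Lemma 4 supplies the extra zero that (13) requires, which leads to our main result.

**Theorem 9.** *If $\gamma\le1/3$, then $V_1(R)=V_E(R)$ for every $R>1$.*

**PROOF.** Suppose that $\mathcal X(R,V)$ carries a safe maneuver for some $V>V_E$. Let $Y_1$ be the value of $y$ at time $t=\tau$. By (6) and Lemma 6, this is an outward lateral field.

If $T\le\sqrt2$, Lemma 4 with $\mathcal A_2=\emptyset$ shows that $Y_1$ has a zero. If $T>\sqrt2$, let $Y_2$ be the value of $y$ at time $t=(1-\sqrt2/T)\tau$. Lemma 4 with $\mathcal A_i=\{Y_i\ne0\}$ shows that $Y_1$ and $Y_2$ have a common zero.

In either case, the resulting trajectory has $\tau=T$ and meets the hypotheses of (13). With Lemma 7, we obtain $4I\le J<\nu I$. But $\nu$ increases with $\gamma$ and is less than $3.38$ at $\gamma=1/3$. This is a contradiction. ∎

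**Corollary 10.** *Suppose $\gamma\le1/3$, $R>1$, and $V>V_E(R)$. Then none of the sets in Lemma 2 contains $\mathcal X(R,V)$. In particular, $\mathcal S_E$ is the largest set of initial states described by range and closing speed alone that a locally Lipschitz feedback law can keep robustly safe.*

**PROOF.** The first claim follows from Lemma 2 and Theorem 9. For the second, full radial thrust keeps $\mathcal S_E$ safe, and states with range one and positive closing speed leave $\mathcal S$ immediately. ∎

Note that the competing set in Corollary 10 is not required to be invariant. The competing controller may use the full state, depend on time, and have no rotational symmetry.

### 3.3 Marginal Control Authority

We now show that Theorem 9 needs some restriction on $\gamma$. When thrust barely exceeds gravity, the braking trajectory lingers near the obstacle, which leaves time for several profitable excursions.

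**Theorem 11.** *For every $R>1$, there exists $\gamma_R<1$ such that $V_1(R)>V_E(R)$ for all $\gamma\in(\gamma_R,1)$.*

**PROOF.** Define $\bar z,\sigma,T$ as in Section 3.1, and consider the quadratic form
$$Q[f]\triangleq\int_0^T\sigma\Big(\frac{\|f\|^2}{\bar z^3}-\frac{\|f'\|^2}{2\bar z^2}\Big)ds.$$

First, we find a three-dimensional space of scalar functions on which $Q$ is positive definite. As $\gamma\to1$, we have $\bar z\to1$ locally uniformly, so $T\to\infty$. The equation $\sigma''=2\gamma\sigma/\bar z^3$ then gives $\sigma/(1-\gamma)\to\sinh(\sqrt2s)/\sqrt2$ locally uniformly.

For $j=1,2,3$, let $\beta_j(s)=\exp(-s/\sqrt2)\sin s$ on $[j\pi,(j+1)\pi]$, and zero elsewhere. Then
$$\int\exp(\sqrt2s)\beta_j^2\,ds=\frac\pi2,\qquad\int\exp(\sqrt2s)\beta_j'^2\,ds=\frac{3\pi}4.$$
For $s\ge\pi$, the ratio $2\sinh(\sqrt2s)/\exp(\sqrt2s)$ lies in $[0.99,1]$. Thus, for $\gamma$ close enough to one, $T>4\pi$ and each $Q[\beta_j]>0$. Fix such a $\gamma$. The supports have disjoint interiors, so $Q$ is positive definite on the span of the $\beta_j$.

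In this span, choose $Q$-orthonormal functions $f_1,f_2$ with $\int_0^T\sigma f_i/\bar z^3\,ds=0$. They are $Q$-orthogonal to the constants. For small $\epsilon>0$, apply Lemma 3 with
$$V^2=V_E^2+2\epsilon^3,\qquad L(t)=R\xi+\epsilon\sum_{i=1}^2f_i(T-t)P_ec_i,\qquad p=\sqrt{1-\|\dot L\|^2/\zeta^2}.$$
Viewing $L$ as a function of $s=T-t$, we have
$$Q[L]=R^2\|\xi\|^2Q[1]+\epsilon^2\big(\|P_ec_1\|^2+\|P_ec_2\|^2\big)\ge\epsilon^2. \tag{14}$$
The construction is continuous in $(e,\xi)$, so it remains to prove safety.

While $\zeta\ge1$, we have $1-p=O(\epsilon^2)$ and hence $\ddot\zeta>0$, uniformly in the initial state. If $\zeta$ first reaches one at a time $t_1$, it therefore decreases until then. Integrating (5) gives
$$\epsilon^3\ge\int_0^{t_1}|\dot\zeta|\Big(\frac{\|L\|^2}{\zeta^3}-(1-p)\Big)dt. \tag{15}$$

Suppose this occurs for some initial states along a sequence $\epsilon\to0$. Since $\int_0^{t_1}|\dot\zeta|\,dt=R-1$ and $\|L\|\ge R\|\xi\|-O(\epsilon)$, (15) forces $\xi=O(\epsilon)$. Then $L$ and $\dot L$ are $O(\epsilon)$. By continuous dependence, $\zeta(t)\to\bar z(T-t)$ in $\mathcal C^1[0,T]$, and $\liminf t_1\ge T$.

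For $t>T-\pi$, we have $p=1$, so the integrand in (15) is nonnegative. Expanding $1-p$ on the remaining interval, the right side of (15) is at least $Q[L]-o(\epsilon^2)$. This contradicts (14). Thus, the maneuver is safe on all of $\mathcal X(R,V)$ for small $\epsilon$. ∎

Intuitively, the satellite performs two excursions, along $P_ec_1$ and $P_ec_2$. Each vanishes for some approach directions, but the two never vanish together.

## 4 Closing Speeds under Multiple Maneuvers

This section considers a library from which one maneuver is selected according to the initial state. By Lemma 2, upper bounds on $V_k$ also apply to unions of $k$ certified sets of the types listed there.

### 4.1 Two Maneuvers

With two maneuvers, Lemma 4 forces only one return to the line of approach. The logarithm in (12) then determines the outcome.

**Theorem 12.** *If $\gamma\le1/3$ and $\nu^2\ln(3R)\le6$, then $V_2(R)=V_E(R)$. Moreover, if $\gamma\to0^+$ and $\gamma\ln R\to K\in(0,\infty)$, then*
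$$\frac{V_2(R)^2-V_E(R)^2}{2\gamma}\longrightarrow\Psi(K)\triangleq\Big(1-\sqrt{2/K}\Big)_+^2. \tag{16}$$
*If $K<2$, then $V_2(R)=V_E(R)$ holds exactly once $\gamma$ is sufficiently small.*

**PROOF.** Suppose two safe maneuvers cover $\mathcal X(R,V)$ with $V>V_E$. By Lemmas 4 and 6, one of them has a trajectory with $y(\tau)=0$. Lemma 7 and (12) give
$$J^2<\nu^2I^2\le\tfrac16\nu^2\ln(3R)J^2.$$
This proves the first claim. It also proves the last, since $\nu^2/\gamma\to3$.

To prove (16), define
$$G(W)\triangleq\int_0^\infty\frac s{q^2}D\Big(\frac{Ws}q\Big)ds=1-\int_1^\infty\frac{q\,dq}{(q^2+2W^2(q-1))^{3/2}}=\frac{W^2}{2+W^2}.$$
The last integrand has the antiderivative $(q-2)\big/\big((2+W^2)\sqrt{q^2+2W^2(q-1)}\big)$. Differentiation in $W^2$ shows that
$$\max_{W\ge0}\big(G(W)-W^2/K\big)=\Psi(K), \tag{17}$$
with maximizer $W^2=(\sqrt{2K}-2)_+$.

*Upper bound.* For the trajectory above, let
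$$W^2=J^2\ln T,\qquad\theta(s)^2=1+\frac{(\ln(1/s))_+}{\ln T}.$$
By (12), $\|y\|\le\theta Ws$. Since $D(\lambda)$ is concave in $\lambda^2$, we have $D(c\lambda)\le c^2D(\lambda)$ for $c\ge1$. Using also $z\ge\kappa q$ and $D\le1$, the integral in (10) is at most
$$G(W)+\int_0^\infty\frac s{q^2}\big(\kappa^{-4}\theta^2-1\big)ds=G(W)+o(1),$$
uniformly in $W$.

By (11) and (12), $C\ge(1-o(1))J$. By (7), $2\gamma\ln T\to K$. Thus, (10) and (17) give
$$V_E(V-V_E)\le\gamma\Big(G(W)-(1-o(1))\frac{W^2}K+o(1)\Big)\le\gamma\big(\Psi(K)+o(1)\big).$$
In particular, $(V-V_E)^2=o(\gamma)$, and the upper bound in (16) follows.

*Construction.* Let $K>2$, let $W$ be the maximizer in (17), and fix $\eta\in(0,\Psi(K))$. Set
$$V^2=V_E^2+2\gamma(\Psi(K)-\eta),$$
so that $2\gamma\ln V\to K$. Cover $\mathcal E$ by the two sets $\{|e\cdot c_i|\le1/\sqrt2\}$, and on the $i$th set let $n=P_ec_i/\|P_ec_i\|$.

For the rest of the proof, let $s=V-t$. Define $\phi$ by
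$$\phi(0)=\phi(V)=0,\qquad \phi''(s)=\begin{cases}-W/(s\ln V)&1\le s\le V\\0&s<1.\end{cases}$$
Then $\phi'(0)=\int_1^V(1-s/V)\,W/(s\ln V)\,ds\to W$, so $\phi(s)\to Ws$ locally uniformly. Prescribe
$$y(s)=(1-s/V)\,b+\phi(s)\,n,\qquad b=V\big(\xi+\phi'(V)n\big).$$
This has the required initial position and velocity. Apply the inputs
$$u_y=\phi''n+\frac{\gamma y}{\|r\|^3},\qquad u_z=\sqrt{1-\|u_y\|^2}.$$
These determine $z$ through a scalar differential equation that depends continuously on the initial state. Write it as $z''=1-\epsilon$, where $\epsilon=1-u_z+\gamma z/\|r\|^3$.

*Uniform estimates.* While $z\ge1/2$ and for small $\gamma$,
$$\|u_y\|\le|\phi''|+\gamma/z^2=o(1),\qquad0\le\epsilon\le2\phi''^2+2\gamma/z^2\le1/2. \tag{18}$$
Consider the initial descent, on which $z'>0$ and $z>1/2$. Suppose it ends at $s=s_0$ with $z=z_0$. All integrals below are over $[s_0,V]$.

On this interval, $z\ge1/2+(s-s_0)^2/4$, so (18) gives $\int\epsilon\,ds=O(\gamma)$. Hence $s\le z'\le s+O(\gamma)$, and
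$$\int\phi''^2z'\,ds\le\frac{W^2+o(1)}{\ln V}=\Big(\frac{2W^2}K+o(1)\Big)\gamma. \tag{19}$$
By (18) and (19), $\int\epsilon z'\,ds=O(\gamma)$. Integrating $z'z''=z'(1-\epsilon)$ yields
$$z_0=1+\gamma\Big(1-\Psi(K)+\eta-\frac1R\Big)+\frac{z'(s_0)^2}2-\int\epsilon z'\,ds. \tag{20}$$
Thus, $z_0>1/2$, and the descent ends with $z'(s_0)=0$. It follows that $z_0=1+O(\gamma)$ and $-O(\gamma)\le s_0\le0$. The trajectory exists for all time and satisfies $z\ge z_0+(s-s_0)^2/4$. These estimates are uniform in the initial state.

*Safety.* Suppose that unsafe trajectories occur along a sequence $\gamma\to0$. At a point with $\|r\|<1$, the last estimate forces $s\to0$ and $y\to0$. Therefore, $b\to0$. For each fixed $s>0$, we then have $z\to q$, $z'\to s$, and $\|y\|\to Ws$. Dominated convergence, with the bound $(s+1)/(1/2+s^2/4)^2$ on $s\ge0$, gives
$$\int\frac{zz'}{\|r\|^3}ds\to1-G(W).$$
Also, $1-u_z\le(1/2+o(1))\|u_y\|^2$. By (18), (19), and Minkowski's inequality,
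$$\int(1-u_z)z'\,ds\le\big(W^2/K+o(1)\big)\gamma.$$
Substituting into (20) and using (17), we find $z_0\ge1+\gamma(\eta-o(1))>1$. This contradicts the assumed violation.

Both maneuvers are therefore safe for small $\gamma$. Letting $\eta\to0$ proves (16). ∎

**Corollary 13.** *For the planar version of (2), Theorem 12 holds with $V_1$ in place of $V_2$. In particular, Theorem 9 is false in the plane.*

**PROOF.** For fixed $e$, the quantities $\xi$ and $y(\tau)$ are scalars. By (6) and the intermediate value theorem, $y(\tau)$ has a zero, so the upper bounds hold as before. In the construction, take $n$ to be $e$ rotated by a right angle. This choice is continuous on the whole circle, so one maneuver suffices. ∎

Thus, the planar conclusion does not carry over to three dimensions, even though gravity is central. The profitable excursion needs a lateral direction, and no such direction can be chosen continuously over the sphere.

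### 4.2 Three Maneuvers

By Lemma 5, two maneuvers permit closing speeds of order at most $\sqrt R$. A third maneuver changes this order, and no further maneuver helps.

**Theorem 14.** *For all $\gamma\in[0,1)$ and $R>1$, it holds that $V_3(R)=V_\infty(R)$, and*
$$\frac{(R-1)^2}2-\gamma\ln R\le V_3(R)^2\le\frac{(1+\gamma)R^2}2. \tag{21}$$

**PROOF.** Let $0<V<V_\infty$. Then some head-on state ($\xi=0$) with speed $\hat V>V$ has a safe trajectory. Parametrize its initial descent by range, and denote its closing speed and radial input by $\hat\sigma(\zeta)$ and $\hat p(\zeta)$.

Set $\eta=(\hat V^2-V^2)/2$. Since the range is bounded below, $\inf\hat\sigma=0$. Choose a range $\zeta_1>1$ on the descent with $0<\hat\sigma(\zeta_1)^2<\eta$. For measurable $p:[\zeta_1,R]\to[-1,1]$, define
$$\ell_p(\zeta)=\int_\zeta^R\frac{\lambda\sqrt{1-p^2}}{\hat\sigma}\,d\lambda,\qquad F_p(\zeta)=2\int_\zeta^R\Big(p+\frac{\ell_p^2}{\lambda^3}-\frac\gamma{\lambda^2}\Big)d\lambda.$$
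By (5), $\hat\sigma^2\ge\hat V^2-F_{\hat p}$. Since $\hat\sigma$ is bounded away from zero on $[\zeta_1,R]$, approximation in $L^1$ gives a smooth $p:(0,\infty)\to(-1,1)$ with $F_p\ge F_{\hat p}-\eta$ on this interval.

Given a state of $\mathcal X(R,V)$ and a unit vector $n\perp e$ with $\xi=\|\xi\|n$, apply Lemma 3 with radial input $p(\zeta)$ and
$$L=\ell n,\qquad\ell(0)=R\|\xi\|,\qquad\dot\ell=\zeta\sqrt{1-p(\zeta)^2}.$$
During the descent, as long as $\zeta\ge\zeta_1$ and $|\dot\zeta|\le\hat\sigma(\zeta)$, we have $\ell\ge\ell_p(\zeta)$. Therefore,
$$\dot\zeta^2\le V^2-F_p(\zeta)\le\hat\sigma(\zeta)^2-\eta.$$
It follows that $|\dot\zeta|<\hat\sigma(\zeta)$ persists and that the descent never reaches $\zeta_1$.

Suppose the descent ends at a finite time $t_2$, at range $\zeta_2$. Then $\ddot\zeta(t_2)\geq0$. Equality would give $\dddot\zeta(t_2)=2\ell\dot\ell/\zeta_2^3>0$, which is incompatible with $\dot\zeta<0$ just before $t_2$. Hence $\zeta>\zeta_2$ just after $t_2$. Now consider
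$$B=\frac{\dot\zeta^2}2+\frac{\ell^2}2\Big(\frac1{\zeta^2}-\frac1{\zeta_2^2}\Big)+\int_{\zeta_2}^\zeta\Big(\frac\gamma{\lambda^2}-p(\lambda)\Big)d\lambda.$$
We have $B(t_2)=0$, and $\dot B=\ell\dot\ell(\zeta^{-2}-\zeta_2^{-2})<0$ while $\zeta>\zeta_2$. A return to $\zeta_2$ would give $B\ge0$, so none occurs. The trajectory is therefore safe.

This trajectory depends continuously on $(e,\xi,n)$. Use $n=\xi/\|\xi\|$ on $\{\xi\ne0\}$. Use $n=P_ec_i/\|P_ec_i\|$ on $\{\xi=0,\ |e\cdot c_i|\le1/\sqrt2\}$ for $i=1,2$. These three sets cover $\mathcal X(R,V)$, which proves $V_3=V_\infty$.

For the upper bound in (21), a safe head-on trajectory has $\|\ddot r\|\le1+\gamma$. At time $R/V$, this gives $1\le\|r\|\le(1+\gamma)R^2/(2V^2)$.

For the lower bound, choose $n$ as above and prescribe $\ddot r=(1-\gamma/z^2)n$ while $z=R-Vt\ge1$. This requires an input of norm at most one. When $z=1$,
$$y\cdot n\ge\frac1{V^2}\int_1^R(z-1)\Big(1-\frac\gamma{z^2}\Big)dz\ge\frac{(R-1)^2/2-\gamma\ln R}{V^2}.$$
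If the right side is at least one, continue with $\ddot r=0$. Then $y\cdot n$ keeps increasing, and cancelling gravity requires an input of norm at most $\gamma$. ∎

**Remark 15.** The three maneuvers are generated by time-invariant, locally Lipschitz feedback laws on open sets containing their trajectories. With $\hat r=r/\zeta$, take $u=p(\zeta)\hat r+\sqrt{1-p(\zeta)^2}\,N/\|N\|$. Here $N=P_{\hat r}v$ for the first maneuver, and $N=P_{\hat r}(v+(\delta-\ell)_+c_i)$ for the other two. For small $\delta>0$, a head-on trajectory reaches $\ell=\delta$ before it sweeps an angle of $\pi/4$, so $N$ points along the required tangential direction throughout. These laws blend radial and tangential thrust, the two evading strategies used in [2, Sec. 5.2].

## 5 Spacecraft Application and Discussion

In physical units, the speed limit of Theorem 9 at range $R$ is
$$V_1=\sqrt{2(R-\rho)\Big(a-\frac{\mu}{\rho R}\Big)}\qquad\text{whenever }a\ge\frac{3\mu}{\rho^2}.$$
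To illustrate the effect of library size, take $\gamma=1/3$ and $R=100\rho$. In units of $\sqrt{a\rho}$, Theorem 9, Lemma 5, and Theorem 14 give
$$V_1\approx14.05,\qquad V_2\le14.08,\qquad V_3\ge69.9.$$

The Ceres scenario in [2] has $\mu=6.26325(10)^{10}\ \mathrm{m^3/s^2}$ and $a=9.5(10)^{-5}\ \mathrm{m/s^2}$. With a Euclidean thrust bound, Theorem 9 applies for $\rho\ge4.45(10)^7$ m. It does not cover the radius $3.21(10)^7$ m used there for the energy barrier, for which $\gamma\approx0.64$. For that radius and a range of $6(10)^7$ m, Lemma 5 still limits the gain from one or two maneuvers to 24%. The simulations in [2] also bound each thrust component separately. For that input set, our upper bounds apply with $a=\sqrt3u_{\max}-w_{\max}$, but they need not be exact.

Our bounds concern the worst state at a given range and closing speed. They do not assert that the lost states have large volume. The upper bounds restrict the sets certified by RCBFs as in Lemma 2(c), whether or not the RCBF condition is enforced with hysteresis. They do not restrict an arbitrary hybrid controller whose trajectories depend discontinuously on the initial state. Finally, the constructions in Theorems 11, 12, and 14 are maneuvers for the net system, and we do not claim that they yield continuously differentiable RCBFs.

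## 6 Conclusions

We have shown that in three dimensions, with norm-bounded thrust and $\gamma\le1/3$, the energy barrier of [2] gives exactly the largest closing speed that one continuous maneuver can guarantee. The conclusion fails in the plane and for $\gamma$ near one. For weak gravity, a second maneuver helps only at exponentially long range, by the amount in (16). A third maneuver matches unrestricted control and raises the speed limit from order $\sqrt R$ to order $R$.

The constant $1/3$ comes from our estimates. The largest $\gamma_0$ such that Theorem 9 holds for all $\gamma<\gamma_0$ lies in $[1/3,1)$, and its value remains open.
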